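# A Short Variational Proof of the Existence of Economic Equilibrium Under Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the equilibrium existence theorem of Milasi and Scopelliti for an exchange economy with spot and forward markets on a finite event-tree. Endowments are strictly positive and forward positions have arbitrary positive bounds. Utilities are concave, $C^1$, and strictly increasing in commodity-1 at the initial date. The equilibrium comes from one variational inequality with an explicit continuous operator on a fixed polytope, and Brouwer's theorem is the only existence result used.

**Keywords** Radner equilibrium; Variational inequality; Fritz John multipliers; Uncertainty

## 1 Introduction

In [14], Radner proved the existence of an equilibrium of plans, prices, and price expectations for a sequence of markets with bounded commitments. Later, Milasi and Scopelliti [11] studied an exchange version of this model through a stochastic quasi-variational inequality (see also [12]). Their main result, [11, Theorem 4], gives an equilibrium when expected utilities are smooth, concave and strictly increasing in commodity-1. Its proof shows that the budget maps are closed and lower semicontinuous, solves a parametric problem for each agent, proves that the solution maps are upper semicontinuous, and applies an existence theorem for set-valued operators.

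These steps are needed because budget sets move with prices, and other approaches face the same difficulty. Geanakoplos [4] obtains Walras equilibria from Brouwer's theorem through a perturbed demand, whose continuity rests on that of the budget sets. The recent variational proof of the Gale–Nikaidô–Debreu lemma in [5] starts from an excess demand already known to be upper semicontinuous. Jofré, Rockafellar and Wets [7, 8] take the budget multipliers as unknowns, and then need estimates to truncate them. Arrow's reduction to contingent commodity markets [1] presupposes a Walrasian existence theorem. It also ignores the bounds on forward positions, which can bind in the model of [11] (Example 1).

Our purpose is to prove the theorem with no demand map, no semicontinuity argument and no estimate of multipliers. We put all budget constraints into one Lagrangian, whose multipliers share a total weight of one with the utility. Plans, multipliers and prices then range over a fixed polytope. A single plan, consuming nothing and selling a little forward, shows that the utility keeps a positive weight. The equilibrium conditions follow in a few lines.

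The ingredients are known. The choice of prices that maximize the value of excess demand, and the truncation of consumption, come from Arrow and Debreu [2]. Budget multipliers as variables of a variational inequality come from [7, 8], and their normalization is that of John [9]. The closest earlier argument is the OPT-gate of Filos-Ratsikas, Hansen, Høgh and Hollender [3]. It embeds a convex program satisfying Slater's condition in a Brouwer map, and is applied there to Arrow–Debreu markets. Claim 1 below uses the same mechanism, with one simplex of multipliers in place of a circuit for each optimization problem. Our contribution is the resulting proof for the sequential economy.

Section 2 presents the model and Section 3 recalls the one tool we need. Section 4 passes from scenarios to nodes, and Section 5 proves existence. Section 6, which the existence proof does not use, assumes monotonicity in commodity-1 at every node. It recovers the characterization in [11, Theorem 3] and treats unbounded forward positions.

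## 2 Set up of the model

Let $\Xi$ be a finite event-tree with dates $0,\dots,T$, root $\xi_0$ and $N$ nodes, and put $\Xi':=\Xi\setminus\{\xi_0\}$. The agents are $i\in\mathcal I=\{1,\dots,I\}$ and there are $H$ commodities. We write $u:=(1,0,\dots,0)\in\mathbb R^H$. Inequalities between vectors are componentwise.

Agent $i$ has an endowment $e_i=(e_i(\xi))_{\xi\in\Xi}\in\mathbb R^{HN}_{++}$ and a utility $\mathcal U_i:\mathbb R^{HN}_+\to\mathbb R$. She chooses a consumption $x_i\in\mathbb R^{HN}_+$ and a forward position
$$z_i\in R:=\prod_{\xi\in\Xi'}[-R(\xi),R(\xi)].$$
Here $z_i(\xi)$ is an amount of commodity-1 paid for at $\xi_0$ and delivered at $\xi$. In [11] it is required that $R(\xi)>\sum_i e_i^1(\xi)$. We only need $0<R(\xi)<\infty$.

A price system is a pair $s=(p,q)\in\mathbb R^{HN}_+\times\mathbb R^{N-1}_+$ of spot and forward prices. For a profile of plans $y=(x_i,z_i)_{i\in\mathcal I}$, the *deficits* of agent $i$ are
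$$
\begin{aligned}
g_{i\xi_0}(y,s)&:=\langle p(\xi_0),x_i(\xi_0)-e_i(\xi_0)\rangle+\langle q,z_i\rangle,\\
g_{i\xi}(y,s)&:=\langle p(\xi),x_i(\xi)-e_i(\xi)\rangle-p^1(\xi)z_i(\xi),\qquad \xi\in\Xi'.
\end{aligned}\tag{1}
$$
They are affine in her own plan and do not depend on the other plans. Her budget set $M_i(s)$ consists of the $(x_i,z_i)\in\mathbb R^{HN}_+\times R$ for which all her deficits are nonpositive. We put $g:=(g_{i\xi})_{i\in\mathcal I,\,\xi\in\Xi}$ and $M(s):=\prod_i M_i(s)$.

**Definition 1.** *An* equilibrium of plans, prices, and price expectations *is a price system $\bar s$ together with a profile $\bar y\in M(\bar s)$ such that*

- *for each $i$, the plan $(\bar x_i,\bar z_i)$ maximizes $\mathcal U_i(x_i)$ on $M_i(\bar s)$;*
- *$\sum_i\bar x_i\le\sum_i e_i$ and $\sum_i\bar z_i=0$.*

We shall use the following conditions, each for all $i\in\mathcal I$.

**Assumptions A**

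(A.1) $\mathcal U_i$ is concave and $C^1$ on $\mathbb R^{HN}_+$.

(A.2) $\mathcal U_i$ is strictly increasing in the variable $x_i^1(\xi_0)$.

In Section 6 only, we strengthen (A.2) to

(A.3) $\mathcal U_i$ is strictly increasing in each variable $x_i^1(\xi)$, $\xi\in\Xi$.

## 3 Variational inequalities: preliminary notions

Brouwer's theorem states that a continuous map of a nonempty compact convex subset of $\mathbb R^n$ into itself has a fixed point. We use it in the following form, with the standard proof from [10].

**Theorem 1** (See [6], Lemma 3.1). *Let $K\subset\mathbb R^n$ be nonempty, compact and convex, and let $F:K\to\mathbb R^n$ be continuous. Then some $\bar v\in K$ satisfies $\langle F(\bar v),v-\bar v\rangle\le0$ for all $v\in K$.*

*Proof.* The Euclidean projection $P_K$ is continuous, so $v\mapsto P_K(v+F(v))$ has a fixed point $\bar v$. The required inequality says precisely that $\bar v$ is the projection of $\bar v+F(\bar v)$. □

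## 4 The model by scenarios

The existence theorem of [11] is stated by scenarios. We check here that this is a special case of Section 2.

Let $\Omega$ be the set of scenarios, that is, of paths from the root to date $T$, and let $\pi$ be a probability on $\Omega$. Denote by $\xi_t(\omega)$ the node of $\omega$ at date $t$. We identify a node $\xi$ with the nonempty set of scenarios passing through it, whose cardinality is $|\xi|$.

Plans, endowments and prices are now *nonanticipative* functions of $\omega$. This means that $x_{it},e_{it},p_t$ are constant on each node of date $t$, while $z_i$ and $q$ are constant on $\Omega$. Agent $i$ maximizes $\sum_\omega\pi(\omega)f_{i\omega}(x_i(\omega))$, where $f_{i\omega}:\mathbb R_+^{H(T+1)}\to\mathbb R$. Her constraints are, for all $\omega$, that $x_i(\omega)\ge0$, $z_i(\omega)\in R$, and
$$
\begin{aligned}
&\langle p_0(\omega),x_{i0}(\omega)-e_{i0}(\omega)\rangle+\langle q(\omega),z_i(\omega)\rangle\le0,\\
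&\langle p_t(\omega),x_{it}(\omega)-e_{it}(\omega)\rangle\le p_t^1(\omega)z_{it}(\omega),\qquad t=1,\dots,T.
\end{aligned}\tag{2}
$$
Here $z_{it}(\omega)$ is the component of $z_i(\omega)$ indexed by $\xi_t(\omega)$. An *equilibrium by scenarios* ([11, Definition 4]) consists of nonnegative prices and optimal plans with $\sum_i x_i(\omega)\le\sum_i e_i(\omega)$ and $\sum_i z_i(\omega)=0$ for all $\omega$.

**Assumptions F**

(F.1) Each $f_{i\omega}$ is concave and $C^1$.

(F.2) $f_{i\omega}(a)>f_{i\omega}(b)$ whenever $a\ge b$ and $a_t^1>b_t^1$ for some $t$.

The non-satiation assumption (F.3) of [11] follows from (F.2).

**Proposition 1.** *Put $\mathcal U_i(x_i):=\sum_\omega\pi(\omega)f_{i\omega}\big((x_i(\xi_t(\omega)))_{t=0}^T\big)$. Then the equilibria of Definition 1 correspond bijectively to the equilibria by scenarios. Assumptions F imply Assumptions A, and they imply (A.3) if all $\pi(\omega)>0$.*

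*Proof.* With $\xi=\xi_t(\omega)$, the formulas
$$x_{it}(\omega)=x_i(\xi),\quad e_{it}(\omega)=e_i(\xi),\quad z_i(\omega)=z_i,\quad p_t(\omega)=\frac{p(\xi)}{|\xi|},\quad q(\omega)=\frac{q}{|\Omega|}$$
give a bijection between node variables and nonanticipative functions. It preserves utilities and market clearing, and it turns the constraint (2) at $(\omega,t)$ into $g_{i\xi}/|\xi|\le0$.

Condition (A.1) is immediate from (F.1). By (F.2), $\mathcal U_i$ is strictly increasing in $x_i^1(\xi)$ whenever $\pi(\xi)>0$, and $\pi(\xi_0)=1$. □

## 5 A variational formulation on a fixed polytope

Put $E:=\sum_i e_i$ and $\mathcal U(y):=\sum_i\mathcal U_i(x_i)$, and denote the excess demand by
$$D(y):=\Big(\sum_i(x_i-e_i),\ \sum_i z_i\Big).$$
Plans, multipliers and prices will range over the polytopes
$$
\begin{aligned}
Y&:=\{y:\ 0\le x_i\le 2E,\ z_i\in R\ \ \forall i\in\mathcal I\},\\
\Lambda&:=\Big\{\lambda\in\mathbb R_+^{\mathcal I\times\Xi}:\ |\lambda|:=\sum_{i,\xi}\lambda_{i\xi}\le1\Big\},\\
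\Delta&:=\Big\{(p,q)\ge0:\ \sum_h p^h(\xi_0)+\sum_{\xi\in\Xi'}q(\xi)=1,\ \ \sum_h p^h(\xi)=1\ \ \forall\xi\in\Xi'\Big\}.
\end{aligned}
$$
Define the Lagrangian
$$L(y,\lambda,s):=(1-|\lambda|)\,\mathcal U(y)-\langle\lambda,g(y,s)\rangle .$$
We consider the following problem:

Find $(\bar y,\bar\lambda,\bar s)\in Y\times\Lambda\times\Delta$ such that, for all $(y,\lambda,s)\in Y\times\Lambda\times\Delta$,
$$\langle\nabla_yL(\bar y,\bar\lambda,\bar s),y-\bar y\rangle+\langle g(\bar y,\bar s),\lambda-\bar\lambda\rangle+\langle D(\bar y),s-\bar s\rangle\le0.\tag{3}$$

**Remark 1.** Write $\bar g:=g(\bar y,\bar s)$. Varying one block at a time, and using the concavity of $L$ in $y$, we see that (3) is equivalent to the following three statements:

(a) $\bar y$ maximizes $L(\cdot,\bar\lambda,\bar s)$ on $Y$;

(b) $\bar\lambda$ maximizes $\langle\cdot,\bar g\rangle$ on $\Lambda$;

(c) $\bar s$ maximizes $\langle\cdot,D(\bar y)\rangle$ on $\Delta$.

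**Theorem 2.** *Let Assumptions A hold and let $(\bar y,\bar\lambda,\bar s)$ solve (3). Then $(\bar y,\bar s)$ is an equilibrium, after possibly raising some forward positions whose price is zero.*

*Proof.* Write $(X,Z):=D(\bar y)$.

**Claim 1** *One has $|\bar\lambda|<1$, $\bar g\le0$ and $\langle\bar\lambda,\bar g\rangle=0$.*

Fix $\varepsilon>0$ smaller than all $e_i^1(\xi)$ and all $R(\xi)$. Let $y^\circ\in Y$ be the profile with $x_i=0$ and $z_i(\xi)=-\varepsilon$ for all $i$ and $\xi\in\Xi'$. Since $\bar s\in\Delta$ and endowments are strictly positive,
$$g_{i\xi_0}(y^\circ,\bar s)=-\langle\bar p(\xi_0),e_i(\xi_0)\rangle-\varepsilon\sum_{\xi\in\Xi'}\bar q(\xi)<0,\qquad g_{i\xi}(y^\circ,\bar s)=-\langle\bar p(\xi),e_i(\xi)-\varepsilon u\rangle<0.$$
Comparison with $\lambda=0$ in (b) gives $\langle\bar\lambda,\bar g\rangle\ge0$. If $|\bar\lambda|=1$, then
$$L(\bar y,\bar\lambda,\bar s)=-\langle\bar\lambda,\bar g\rangle\le0<-\langle\bar\lambda,g(y^\circ,\bar s)\rangle=L(y^\circ,\bar\lambda,\bar s),$$
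contrary to (a). Hence $|\bar\lambda|<1$. Each component of $\bar\lambda$ can therefore be increased within $\Lambda$, and (b) forces $\bar g\le0$. Consequently $\langle\bar\lambda,\bar g\rangle=0$.

**Claim 2** *One has $X\le0$ and $Z\le0$.*

Adding (1) over the agents, we obtain
$$\langle\bar p(\xi_0),X(\xi_0)\rangle+\langle\bar q,Z\rangle=\sum_i\bar g_{i\xi_0}\le0,\tag{4}$$
$$\langle\bar p(\xi),X(\xi)\rangle-\bar p^1(\xi)Z(\xi)=\sum_i\bar g_{i\xi}\le0,\qquad\xi\in\Xi'.\tag{5}$$
The set $\Delta$ is a product of unit simplices, and the maximum of a linear form on a unit simplex is its largest coefficient. By (c), the left side of (4) is thus the largest component of $(X(\xi_0),Z)$. So $X(\xi_0)\le0$ and $Z\le0$. Likewise, the largest component of $X(\xi)$ is $\langle\bar p(\xi),X(\xi)\rangle$, which by (5) is at most $\bar p^1(\xi)Z(\xi)\le0$.

**Claim 3** *Each $(\bar x_i,\bar z_i)$ maximizes $\mathcal U_i$ on $M_i(\bar s)$.*

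By Claim 1, $\bar y\in M(\bar s)$. Let $y\in M(\bar s)$. Claim 2 gives $\bar x_i\le E$, so $y_\theta:=(1-\theta)\bar y+\theta y$ lies in $Y\cap M(\bar s)$ for small $\theta>0$. By (a) and Claim 1,
$$(1-|\bar\lambda|)\,\mathcal U(y_\theta)\le L(y_\theta,\bar\lambda,\bar s)\le L(\bar y,\bar\lambda,\bar s)=(1-|\bar\lambda|)\,\mathcal U(\bar y).$$
Thus $\mathcal U(y_\theta)\le\mathcal U(\bar y)$, and concavity yields $\mathcal U(y)\le\mathcal U(\bar y)$. Now take $y$ to differ from $\bar y$ only in the plan of agent $i$.

**Claim 4** *If $Z(\xi)<0$, then $\bar q(\xi)=0$.*

Each $\bar g_{i\xi_0}$ is zero. Otherwise agent $i$ could consume more of commodity-1 at $\xi_0$, contrary to (A.2) and Claim 3. So the left side of (4) vanishes. By Claim 2 it is a sum of nonpositive terms, and hence each term $\bar q(\xi)Z(\xi)$ is zero.

Finally, at each node with $Z(\xi)<0$, raise the numbers $\bar z_i(\xi)$ towards $R(\xi)>0$ until their sum is zero. By Claim 4 this costs nothing at $\xi_0$, and it does not increase any deficit at $\xi$. Prices and consumptions are unchanged, so the plans remain affordable and optimal. All conditions of Definition 1 now hold. □

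**Theorem 3.** *Under Assumptions A, for any bounds $R(\xi)>0$, there is an equilibrium with prices in $\Delta$. In particular, under Assumptions F there is an equilibrium by scenarios, which is the assertion of [11, Theorem 4].*

*Proof.* The operator $(\nabla_yL,g,D)$ is continuous on the nonempty polytope $Y\times\Lambda\times\Delta$, so (3) has a solution by Theorem 1. Apply Theorem 2, and then Proposition 1. □

**Remark 2.** Differentiability serves only to obtain (a)–(c) directly from Brouwer's theorem. These statements define a Nash equilibrium of a three-person game. By [13], a game has a Nash equilibrium if the strategy sets are nonempty, compact and convex, and each payoff is continuous and concave in the player's own strategy. Hence Theorem 3 remains true with "continuous" in place of "$C^1$".

## 6 The quasi-variational problem and the forward bounds

Under (A.3), an optimal plan has zero deficit at every node, since any surplus could be spent on commodity-1. Claims 2 and 4 then also give the characterization of equilibria in [11].

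**Proposition 2.** *Let (A.1) and (A.3) hold, and let $\bar s\in\Delta$ and $\bar y\in M(\bar s)$. Then $(\bar y,\bar s)$ is an equilibrium if and only if*
$$\sum_i\langle\nabla\mathcal U_i(\bar x_i),x_i-\bar x_i\rangle+\langle D(\bar y),s-\bar s\rangle\le0\qquad\forall(y,s)\in M(\bar s)\times\Delta.\tag{6}$$

*Proof.* By concavity, (6) says that all plans are optimal and that (c) holds. Together with $\bar g\le0$ and (A.2), these are the only facts used to prove Claims 2 and 4, so (6) implies both claims. Suppose $Z(\xi)<0$. Then $\bar q(\xi)=0$ and $\bar z_i(\xi)<0$ for some $i$. This agent could add $-\bar z_i(\xi)$ to both $z_i(\xi)$ and $x_i^1(\xi)$ without changing her deficits, contrary to (A.3). So $Z=0$, and we have an equilibrium.

Conversely, at an equilibrium $\bar g=0$, $X\le0$ and $Z=0$. Then (4) and (5) give $\langle\bar s,D(\bar y)\rangle=0\ge\langle s,D(\bar y)\rangle$ for all $s\in\Delta$, which is (c). □

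In node variables, the stochastic problem (13) of [11] is (6) with the price term of each node $\xi$ multiplied by $\pi(\xi)/|\xi|$. When all $\pi(\omega)>0$, these weights do not change the solutions, because $\Delta$ is a product. In that case Proposition 2 gives [11, Theorem 3].

In [11] the restriction $z_i\in R$ is presented as involving no loss of generality. We therefore also treat the economy without it.

**Proposition 3.** *Under (A.1) and (A.3), an equilibrium exists when $R$ is replaced by $\mathbb R^{N-1}$.*

*Proof.* Let $\nabla_\xi\mathcal U_i$ be the gradient with respect to $x_i(\xi)$. Its first component is everywhere positive, by concavity and (A.3). By compactness there is $\kappa>0$ such that, for all $i$ and $\xi$,
$$\langle\nabla_\xi\mathcal U_i(x_i),x_i(\xi)\rangle\le\kappa\,\langle\nabla_\xi\mathcal U_i(x_i),u\rangle\qquad\text{whenever }0\le x_i\le E.$$
Take an equilibrium given by Theorem 3 with all $R(\xi)>I\kappa$. If $\bar z_i(\xi)>0$, agent $i$ can afford to replace $\bar x_i(\xi)$ by $\bar z_i(\xi)u$. Optimality gives $\langle\nabla_\xi\mathcal U_i(\bar x_i),\bar z_i(\xi)u-\bar x_i(\xi)\rangle\le0$, whence $\bar z_i(\xi)\le\kappa$. Since the positions add up to zero, $|\bar z_i(\xi)|\le I\kappa<R(\xi)$ for all $i$ and $\xi$. Each plan is thus a local maximum on the budget set without bounds, and by concavity a global one. □

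The bounds allowed in [11] can nevertheless exclude every equilibrium of the economy without bounds. So Theorem 3 does not follow by solving that economy.

**Example 1.** Take two nodes $\xi_0,\xi_1$, two agents and two commodities, with all endowments equal to $1$. With $v(a):=a^1+4a^2$ for $a=(a^1,a^2)$, let
$$\mathcal U_1(x)=v(x(\xi_0))+2v(x(\xi_1)),\qquad\mathcal U_2(x)=2v(x(\xi_0))+v(x(\xi_1)).$$
Assumptions F hold, and $R(\xi_1)=3$ is admissible in [11].

In an equilibrium without bounds, all prices are positive and all budgets bind. By (4) and (5), both goods are then consumed at both nodes, so we may normalize both spot price vectors to $(1,4)$. It follows that $v(x_i(\xi_0))=5-qz_i$ and $v(x_i(\xi_1))=5+z_i$. Agents 1 and 2 therefore maximize $(2-q)z_1$ and $(1-2q)z_2$, respectively, on $[-5,5/q]$.

If $q\le1/2$, then $z_1\ge10$ and $z_1+z_2>0$. If $q\ge2$, then $z_2=-5$ and $z_1+z_2<0$. In the remaining case $z_1=5/q$ and $z_2=-5$, so market clearing forces $q=1$ and $(z_1,z_2)=(5,-5)$. These positions lie outside $R$.
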